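# Finite Base-Sequences for Non-Separated Continuous Linear Programs with Bounded Solutions and Generic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bellman's continuous linear program with constant matrices, when the primal and dual solutions are bounded, as they are in bottleneck problems. The matrix $H$ of the instantaneous terms is arbitrary, so singular arcs and penalized state constraints are allowed. We assume a rank condition which, for each $H$, holds for almost every matrix $G$ of the integral terms. We find a $C^1$-open and $C^2$-dense set of right hand sides and objectives whose analytic members have a unique optimal solution, given by a finite sequence of bases. Two examples show that neither the rank condition nor the restriction to generic data can be dropped.

**Key words.** Continuous Linear Programming, Non-Degeneracy, Singular Arcs, Chattering

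## 1. Introduction

With constant $m\times n$ matrices $H,G$, the continuous linear program of Bellman [3] is

$$
\text{CLP}\qquad
\begin{aligned}
\max\ &\int_0^T c(t)'u(t)\,dt\\
\text{s.t. }\ &Hu(t)+\int_0^t Gu(s)\,ds+x(t)=a(t),\\
&u(t),x(t)\ge0,\qquad t\in[0,T].
\end{aligned}\tag{1}
$$

Its duality theory is due to Tyndall [21], Levinson [12] and Grinold [7]. Simplex methods were sought by Lehman [11], Perold [15] and Anstreicher [2]. A method that builds its solution from finitely many bases needs an optimal solution of that form. The question whether optimal solutions are piecewise smooth goes back to Tyndall; see Jóhannesson and Hanson [9].

The answer is known for separated problems, where each constraint has only instantaneous terms or only integral terms. Following Anderson, Nash and Perold [1], Pullan [16] obtained piecewise analytic solutions for piecewise analytic data and bounded controls. For linear data, Weiss [22] described the solution by a finite base-sequence and found it by a simplex algorithm. Shindin and Weiss [19,20] extended this to impulse controls. Shindin, Masin, Weiss and Zadorojniy [18] list the non-separated problem as an open challenge.

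Weiss singles out non-degeneracy as the key to his theory. After a small perturbation of the exogenous rates, the objective of an auxiliary rates-LP is strictly monotone along the base-sequence, so no basis repeats. In (1) the rates depend on the state, and the optimal solution may steer the state into a degenerate position however the data are perturbed. The breakpoints can then accumulate. This is the chattering of Fuller [5] and Marchal [13]. In nonlinear control it can be stable (Kupka [10]), and the generic theorem of Boarotto and Sigalotti [4] bounds the order of accumulation rather than the number of breakpoints. Results such as those of Shen and Pang [17] exclude accumulation when the state determines the velocity, which fails here at switches and on singular arcs.

We show that perturbation of $a,c$ nevertheless works for (1), under two assumptions. The primal and dual solutions must be locally uniformly bounded, which excludes impulses, as in [22]. The pair $H,G$ must satisfy a rank condition, which for every fixed $H$ holds for almost every $G$. The contributions are:

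- A pointwise non-degeneracy condition under which breakpoints of bounded solutions cannot accumulate. It applies to all $H,G$ and to all analytic data outside finitely many subspaces (Theorem 2).
- A proof that, under the two assumptions, this condition holds along the whole optimal path for a $C^1$-open and $C^2$-dense set of data (Theorem 3). The proof needs no knowledge of the form of the solution.
- The resulting theorem that generic analytic data have a finite base-sequence, under the same two assumptions (Theorem 1).
- A problem with linear data that satisfies both assumptions and has infinitely many breakpoints. Thus the conclusion cannot hold for all data.

Section 2 describes the models covered. Section 3 gives the definitions and the main results, which are proved in Section 4. Section 5 contains the examples, and Section 6 discusses what remains open.

## 2. Applications

### 2.1. Bottleneck problems

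In the classical bottleneck problem $H\ge0$ has no zero column, $G\le0$ and $a(t)>0$. Activities use resources according to $H$ and add to them according to $-G$. The matrix $H$ is usually sparse, and our results leave it unchanged.

### 2.2. Storage and capacity expansion

A more general model adds constraints that may be violated at a price:

$$
\begin{aligned}
\max\ &\int_0^T\big(c(t)'u(t)-c^-(t)'u^-(t)\big)\,dt\\
\text{s.t. }\ &H_1u(t)+\int_0^tG_1u(s)\,ds\le a_1(t),\\
&H_2u(t)+\int_0^tG_2u(s)\,ds-u^-(t)\le a_2(t),\qquad u,u^-\ge0 .
\end{aligned}\tag{2}
$$

The first block is as in Section 2.1, the cost $c^-$ is positive, and $H_2,G_2,a_2$ are arbitrary. With $H_2=0$ the second block describes buffers with backlog $u^-$, while $G_1$ describes investment in capacity. Capacity expansion is what takes the Leontief model of [22] out of the separated class.

## 3. Theory

### 3.1. Duality

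The dual of (1) is

$$
\text{CLP}^*\qquad
\min\int_0^T a(t)'p(t)\,dt\quad\text{s.t.}\quad
H'p(t)+\int_t^TG'p(s)\,ds-q(t)=c(t),\quad p,q\ge0 .
$$

In reversed time this is (1) with matrices $-H',-G'$, right hand side $-c$ and objective $-a$. Every primal statement therefore has a dual counterpart.

Write $z=(u,x)$, $w=(q,p)$, $A=[H\ I]$ and $\bar G=[G\ 0]$. The *states* are

$$b(t)=a(t)-\int_0^tGu,\qquad r(t)=c(t)-\int_t^TG'p,$$

and we put $\bar r=(r,0)$. The duality gap of a feasible pair is $\int z'w$. An *optimal pair* is a bounded measurable feasible pair with zero gap. It satisfies

$$
Az=b,\quad w=A'p-\bar r,\quad 0\le z\perp w\ge0,\qquad
\dot b=\dot a-Gu,\quad \dot r=\dot c+G'p. \tag{3}
$$

Statements about $z,w$ are understood almost everywhere. The first three conditions say that $z(t),w(t)$ solve the *static LP*

$$\max\{\bar r'z: Az=b,\ z\ge0\}$$

and its dual. We call $\theta=(a,c)$ the *data*, and $\xi(t)=(b(t),r(t),\dot a(t),\dot c(t))$ a *path* of $\theta$. The optimal value is $V(\theta)$.

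**Assumption 1 (Boundedness).** *$\mathcal D$ is an open set of $C^1$ data. Each $\theta\in\mathcal D$ has an optimal pair, and the optimal pairs of all data in some $C^1$ neighborhood of $\theta$ are uniformly bounded.*

**Proposition 1.** *Under Assumption 1:*

*(i) Locally in $\mathcal D$, the value $V$ is Lipschitz for the $L^1$ norm, convex in $c$ with subgradient $u$, and concave in $a$ with supergradient $p$.*

*(ii) If $\theta_k\to\theta\in\mathcal D$ in $C^1$, any paths of the $\theta_k$ have a subsequence converging uniformly to a path of $\theta$. Hence it is a $C^1$-open property that all paths avoid a given closed set during a given closed interval.*

*(iii) An arbitrarily small $C^2$ perturbation makes the optimal pair unique.*

*Proof.* Optimal pairs are saddle points of the Lagrangian. For data $\theta,\tilde\theta$ this gives

$$V(\tilde\theta)-V(\theta)\ge\int(\tilde c-c)'u+(\tilde a-a)'\tilde p,$$

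and (i) follows. For (ii), take weak limits of the pairs. They are feasible, their gap is zero, and the states converge uniformly.

For (iii), add $\sum\lambda_k\phi_k$ to $\theta$, where the $\phi_k$ are the monomials in each coordinate and the $\lambda_k$ are independent and uniform on rapidly shrinking intervals. By (i) and Fubini's theorem, $V$ is almost surely differentiable along every $\phi_k$. This determines all moments of $u$ and $p$. □

The following sufficient condition is essentially Grinold's [7]. Let $\mathcal K=\{Az:z\ge0\}$ and $\mathcal K^*=\{H'p-q:p,q\ge0\}$.

**Proposition 2.** *Suppose the columns of $-G$ lie in $\mathcal K$ and its rows lie in $\mathcal K^*$. Then Assumption 1 holds on the set of data with $a(t)\in\operatorname{int}\mathcal K$ and $c(t)\in\operatorname{int}\mathcal K^*$ for all $t$.*

*Proof.* For any $u,p\ge0$ the states lie in the interiors of the two cones. The static optimal sets are then nonempty and bounded, so they are convex hulls of basic solutions. Thus $|z|\le C|b|$ and $|w|\le C|r|$ on them, and Gronwall's inequality bounds all optimal pairs.

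For existence, consider the weakly compact convex set of $u,p\ge0$ with $|u(t)|\le Ke^{Kt}$ and $|p(t)|\le Ke^{K(T-t)}$. Map each member to the set of measurable selections of static optimal solutions at its states. For large $K$ this correspondence maps the set into itself, with nonempty convex values. Its graph is weakly closed, because the states converge uniformly and static optimality means feasibility together with $r'u=b'p$. The Kakutani–Fan theorem gives a fixed point. □

### 3.2. Base-sequences

As in Perold [15], bases refer to a matrix pencil. A set $S$ of column indices is *spanning*, *independent*, or a *basis* if the columns $S$ of $sA+\bar G$ have that property over $\mathbb R(s)$.

Deleting the slack columns in $S$ and their rows leaves a submatrix of $sH+G$. The complement of $S$ gives, up to sign, the transposed submatrix in the dual. Hence $S$ is independent exactly when its complement is spanning for the dual. A basis $B$ may have $A_B$ singular. An interval with such a basis is a *singular arc*.

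An optimal pair has a *finite base-sequence* if there are times $0=t_0<\dots<t_N=T$ and bases $B_1,\dots,B_N$ such that, on $(t_{k-1},t_k)$, the support of $z$ is $B_k$ and the support of $w$ is its complement.

**Proposition 3.** *If the data are analytic and an optimal pair has a finite base-sequence, then it is the only optimal pair. On each interval it agrees with a function analytic on $[0,T]$.*

*Proof.* Let $\partial=d/dt$. On an interval with basis $B$ we have $(\partial A_B+\bar G_B)z_B=\dot a$ in the sense of distributions. Multiplying by the adjugate gives, for each component, a nontrivial scalar equation with constant coefficients and analytic right hand side. This proves analyticity.

Any other optimal $\tilde z$ is complementary to $w$, so it is supported in the same bases. With $\mathcal I=\int_0^t$, the difference satisfies $\det(A_B+\mathcal I\bar G_B)(\tilde z-z)=0$ on the first interval. A nonzero polynomial in $\mathcal I$ is injective, so $\tilde z=z$ there. Repeat on the later intervals, and likewise for the dual. □

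**Proposition 4.** *For each non-spanning $S$ there is a nonzero vector polynomial $e_S$ with the following property. Let $a$ be analytic. Suppose the equations $Az=b$, $\dot b=\dot a-\bar Gz$ have a bounded solution supported in $S$ on a set of positive measure, or a formal power series solution supported in $S$. Then $e_S(\partial)'\dot a\equiv0$.*

*Proof.* Choose $e_S(s)=\sum_{k=0}^de_ks^k\neq0$ with $e_S(s)'(sA_S+\bar G_S)=0$. Put $\psi_k=e_k'b$ and $\psi_{-1}=0$. On the given set,

$$\psi_d=0,\qquad \dot\psi_k=e_k'\dot a+\psi_{k-1}.$$

Lipschitz functions that agree on a set have equal derivatives almost everywhere on it. We may therefore eliminate $\psi_{d-1},\dots,\psi_0$ in turn, and obtain $e_S(\partial)'\dot a=0$ on the set. By analyticity this holds everywhere. The same elimination works for formal series. □

Call the data *non-resonant* if none of these finitely many differential equations for $a$, and none of their dual counterparts for $c$, holds on $(0,T)$ in the sense of distributions. This excludes finitely many closed subspaces, none of which contains all polynomials.

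### 3.3. Non-degeneracy

A set $S$ is *active* at $(b,r)$ if the static LP has optimal solutions $z,w$ with $\operatorname{supp}z\subseteq S$ and $w_S=0$. Define

$$D_S=\{d\in\mathbb R^n:\operatorname{supp}(d,-Hd)\subseteq S\},\qquad Y_S=\{y\in\mathbb R^m:y'A_S=0\}.$$

These are the directions in which the static equations leave $u$ and $p$ undetermined. They depend only on $H$. Since $D_S\cong\ker A_S$, we have $\dim D_S-\dim Y_S=|S|-m$.

**Assumption 2 (Rank).** *If $S$ is active at some point of a path of data in $\mathcal D$, then the bilinear form $y'Gd$ on $Y_S\times D_S$ has rank $\min(\dim Y_S,\dim D_S)$.*

For any fixed $H$, the rank condition holds for all $S$ once $G$ lies outside a proper algebraic set. Our main result is:

**Theorem 1.** *Under Assumptions 1 and 2 there is a $C^1$-open set $\mathcal G\subseteq\mathcal D$ such that:*

*(i) For all analytic data in $\mathcal G$, the optimal pair is unique, piecewise analytic, and has a finite base-sequence.*

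*(ii) Every $\theta\in\mathcal D\cap C^2$ is a $C^2$ limit of polynomial data in $\mathcal G$.*

The proof is completed in Section 4.4.

**Corollary 1.** *Fix $H_1\ge0$ with no zero column, and any $H_2$. For all $(G_1,G_2)$ with $G_1\le0$ outside a proper algebraic set, the conclusions of Theorem 1 hold for (2), with $\mathcal D=\{a_1>0,\ c^->0\}$.*

*Proof.* The cone $\mathcal K$ requires only that the first block be nonnegative. The cone $\mathcal K^*$ requires only that the backlog coordinates be nonpositive. So Proposition 2 applies.

An active set cannot contain both a backlog variable and the slack of its row, since their dual variables sum to a component of $c^-$. Hence $d\in D_S$ is determined by its $u$ components. Every bilinear form on $Y_S\times D_S$ therefore arises from some $(G_1,G_2)$, and rank deficiency is a proper algebraic condition. □

We now define the pointwise analog of the non-degeneracy assumption of [22]. Fix a point $\xi=(b,r,\alpha,\beta)$. For active sets $S\subseteq U$ let

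$$Y_{SU}=\{y\in Y_U: y'Gd=0\text{ for all }d\in D_S\}.$$

The pair $(S,U)$ is *primal degenerate* at $\xi$ if $Y_{SU}\ne\{0\}$ and

$$y'(\alpha-\bar Gz)=0\quad\text{for all }y\in Y_{SU}. \tag{4}$$

Here $z$ is any solution of $Az=b$ supported in $S$. The choice does not matter.

The point $\xi$ is *primal regular* if one of the following holds:

- it has no primal degenerate pair;
- it has exactly one, of the form $(S_0,S_0)$ with $|S_0|=m-1$ and $\dim Y_{S_0S_0}=1$.

*Dual regular* is defined in the same way from the dual problem. A point is *regular* if it is primal regular or dual regular. Each pair is degenerate on a closed set of points, so the regular points form an open set.

**Theorem 2.** *Let $H,G$ be arbitrary, and consider an optimal pair for analytic non-resonant data. If $\xi(t^*)$ is regular, then on each side of $t^*$ in $[0,T]$ there is an adjacent interval on which the supports of $z,w$ are a fixed basis and its complement.*

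**Theorem 3.** *Under Assumptions 1 and 2, the data in $\mathcal D$ whose paths all consist of regular points form a $C^1$-open set. Its $C^2$ members are $C^2$-dense in $\mathcal D\cap C^2$.*

## 4. Proofs

### 4.1. The solution near a regular point

We prove Theorem 2. By symmetry, assume $\xi(t^*)$ is primal regular. We use only the local equations (3), which keep their form when time is reflected and $G$ is replaced by $-G$. We may therefore put $t^*=0$ and work on $(0,\delta)$, reducing $\delta$ as needed. Let $\alpha=\dot a(0)$. The plan is to show that $p$ has an asymptotic power series at $0$.

**Step 1: Finitely many branches.** Let $S(t)=\operatorname{supp}z(t)$. We may assume that each value $S$ is taken on a set of positive measure in every interval $(0,\delta')$. Passing to a limit shows that $S$ is active at $\xi(0)$.

Where $S(t)=S$ we have $b\perp Y_S$ and $r\perp D_S$. Differentiating almost everywhere on this set gives

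$$\dot a-Gu\perp Y_S,\qquad \dot c+G'p\perp D_S. \tag{5}$$

If $Y_{SS}\ne\{0\}$, the limit of the first relation makes $(S,S)$ primal degenerate, so $|S|=m-1$. But $S$ is spanning by Proposition 4. Hence $Y_{SS}=\{0\}$. The equation $A_S'p=\bar r_S$ and the second relation in (5) then determine $p$, so there are linear maps $\Lambda_S$ with

$$p(t)=\Lambda_{S(t)}\big(r(t),\dot c(t)\big). \tag{6}$$

**Step 2: The induction.** We claim that for each $l\ge0$ there are a polynomial $p^0$ and vectors $\pi_S$ such that

$$p(t)=p^0(t)+t^l\pi(t)+O(t^{l+1}),\qquad \pi(t)=\pi_{S(t)}. \tag{7}$$

For $l=0$ this follows from (6). Steps 3–6 show that the $\pi_S$ in (7) must all be equal. Integrating $\dot r=\dot c+G'p$ then shows that $r$ is an analytic function plus $O(t^{l+2})$. Substitution in (6) gives (7) for $l+1$.

**Step 3: The leading order problem.** Put

$$r^0=r(0)+c-c(0)+\int_0^tG'p^0,\qquad w^0=A'p^0-\bar r^0 .$$

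These functions are analytic, and $w=w^0+t^lA'\pi(t)+O(t^{l+1})$. Let $R=\{i:w^0_i=O(t^l)\}$. Outside $R$ we have $w_i>0$, so $z$ is supported in $R$. Define

$$\omega(\pi)=\lim_{t\to0}t^{-l}w^0_R(t)+A_R'\pi,\qquad \Pi=\{\pi:\omega(\pi)\ge0\}.$$

Each $\omega(\pi_S)$ is nonnegative and vanishes on $S$. It follows that

$$\pi(t)\text{ minimizes }b(t)'\pi\text{ over }\Pi. \tag{8}$$

In the limit, all the $\pi_S$ have the same value of $b(0)'\pi$. Thus the polyhedron

$$F=\{z\ge0: Az=b(0),\ \operatorname{supp}z\subseteq R,\ z_R'\omega(\pi_S)=0\}$$

does not depend on $S$. It contains the nonempty set $F_S=\{z\ge0:Az=b(0),\ \operatorname{supp}z\subseteq S\}$.

Hoffman's bound [8] says that the distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints. So the point $\hat z(t)$ of $F_{S(t)}$ nearest to $z(t)$ is within $O(t)$ of it. Since $w(t)'\hat z(t)=0$,

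$$\hat z(t)\text{ maximizes }\bar r(t)'z\text{ over }F. \tag{9}$$

For $d$ in the span of $F-F$ we have $d'\bar r=-d'w=O(t^{l+1})$. The same bound holds for the analytic function $d'\bar r^0$. Let $\gamma$ be the coefficient of $t^l$ in the derivative of $\bar r^0$. Then

$$d'\dot{\bar r}=t^l\,d'\big(\gamma+\bar G'\pi(t)+O(t)\big),\qquad \dot b=\alpha-\bar G\hat z(t)+O(t). \tag{10}$$

Define

$$\Phi(z,\pi)=\gamma'z+\pi'(\bar Gz-\alpha).$$

By (5) and (10), $\Phi(\cdot,\pi_S)$ is constant on $F_S$. Denote this value by $v_S$. The *label* at time $t$ is $(\pi_{S(t)},v_{S(t)})$. There are finitely many labels.

Let $\Psi_t$ and $\Psi_t^*$ be the optimal faces in (9) and (8). There are finitely many faces, and each is optimal for a closed set of objectives. Hence $\Psi_t,\Psi_t^*$ are nonempty for every $t$, and they contain $\Psi_{t'},\Psi^*_{t'}$ for all $t'$ near $t$.

**Step 4: Comparison of labels.** Fix faces $\Psi$ of $F$ and $\Psi^*$ of $\Pi$. Call a label $(\pi,v)$ *outgoing* if $\pi\in\Psi^*$ and some $z\in\Psi$ satisfies

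$$v=\Phi(z,\pi)=\max_\Psi\Phi(\cdot,\pi)=\max_{\Psi^*}\Phi(z,\cdot).$$

Call it *incoming* if the same holds with minima.

Let $(\pi^-,v^-)$ be incoming, and let $(\pi^+,v^+)$ be outgoing with witness $z$. Then

$$v^-\le\Phi(z,\pi^-)\le\Phi(z,\pi^+)=v^+. \tag{11}$$

Suppose equality holds and $y=\pi^+-\pi^-\neq0$. Let $S=\operatorname{supp}z$, and let $U\supseteq S$ be the common zero set of $\omega(\pi^+)$ and $\omega(\pi^-)$. Then $y\in Y_U$. Both sets are active at $\xi(0)$: for the dual solution take $\omega(\pi^+)$ if $l=0$, and $w^0(0)$ if $l>0$.

The midpoint of $\pi^\pm$ maximizes $\Phi(z,\cdot)$ on $\Psi^*$. It can move both ways along $Y_U$ within $\Pi$, and hence within that face. So $\alpha-\bar Gz\perp Y_U$.

Similarly, $z$ can move both ways along $\ker A_S$ within $\Psi$, and it is an extremum there of both functions $\Phi(\cdot,\pi^\pm)$. So $y\in Y_{SU}$. Therefore $(S,U)$ is primal degenerate. By regularity, $S=U=S_0$ and $y$ spans $Y_{S_0S_0}$.

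If this case occurs for some faces and labels, put $L=Y_{S_0S_0}$. Otherwise put $L=\{0\}$. When $L\ne\{0\}$, all of $F$ is supported in $S_0$. By (4), in either case $\Phi(z,\pi)$ is unchanged for $z\in F$ when an element of $L$ is added to $\pi$.

Group the labels into *classes*, with equal $v$ and with $\pi$ equal modulo $L$. Call a class incoming or outgoing if one of its members is. We have proved:

**(A)** *For the same faces, an incoming class and an outgoing class either coincide or satisfy $v^-<v^+$.*

**Step 5: The class is eventually constant.** For small $\delta$ we have:

**(B)** *A class held throughout a right neighborhood of $t$ is outgoing for $\Psi_t,\Psi_t^*$. A class held throughout a left neighborhood is incoming. For almost every $t$, the class at $t$ is both.*

There are only finitely many classes and faces. It is therefore enough to verify each assertion when a fixed class and fixed faces $\Psi,\Psi^*$ occur along a sequence $t_k\to0$.

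For the first assertion, choose $t_k'\in(t_k,2t_k)$ such that the class is constant on $(t_k,t_k']$ and the faces there lie in $\Psi,\Psi^*$. Let $z_k\in\Psi$ be the average of $\hat z$ on this interval. Along a subsequence, $\pi(t'_k)=\pi$ is fixed and $z_k\to z$. We have $\Phi(z_k,\pi)=\Phi(\hat z(t_k'),\pi)=v$.

The objectives at time $t_k$ are constant on the two faces. Thus $\pi$ minimizes $(b(t_k')-b(t_k))'\pi$ on $\Psi^*$, and $\hat z(t_k')$ maximizes $(\bar r(t_k')-\bar r(t_k))'z$ on $\Psi$. Substitute (10), divide by $t_k'-t_k$ and $\int_{t_k}^{t'_k}s^l\,ds$ respectively, and pass to the limit. This shows that $(\pi,v)$ is outgoing. For a left neighborhood the signs are reversed.

For the last assertion, consider the set of times at which the faces are $\Psi,\Psi^*$. Almost everywhere on it, $\dot{\bar r}$ is orthogonal to $\Psi-\Psi$ and $\dot b$ is orthogonal to $\Psi^*-\Psi^*$. In the limit, (10) makes both $\Phi(\cdot,\pi)$ and $\Phi(z,\cdot)$ constant on the faces. This proves (B).

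Call $t\in(0,\delta)$ *tame* if the class is constant on an interval on each side of $t$. By (A) and (B), $v$ increases strictly whenever the class changes at a tame time. So an interval of tame times contains only finitely many changes.

Suppose the relatively closed set $Z$ of non-tame times is nonempty. Choose $t\in Z$ minimizing $\dim\Psi_t+\dim\Psi_t^*$. All points of $Z$ near $t$ then have the same faces as $t$.

Consider a gap of $Z$ between two such points. Its first class is outgoing and its last class is incoming. By (A) and the monotonicity of $v$, the class is constant on the gap, and it is both incoming and outgoing. By (B), the class at almost every nearby point of $Z$ is also both. By (A) there is at most one such class.

Hence the class is constant near $t$ on any side from which $Z$ accumulates at $t$. On any other side there is an interval of tame times, with finitely many changes. So $t$ is tame, a contradiction.

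There are thus finitely many changes in $(0,\delta)$. Every label occurs arbitrarily near $0$, so all labels belong to one class. If $L=\{0\}$, the $\pi_S$ are equal.

**Step 6: The exceptional pair.** Suppose $L$ is spanned by $y_0\ne0$. All the $\pi_S$ lie on a line parallel to $y_0$. Put $\psi=y_0'b$, and let $\hat\pi$ be the midpoint from Step 4. Then $\omega(\hat\pi)$ is positive on $R\setminus S_0$, and

$$z_R'\omega(\hat\pi)=b'(\hat\pi-\pi(t))=O(|\psi|).$$

Therefore $z_i=O(|\psi|)$ for every $i\notin S_0$.

Since $|S_0|<m$, there is a polynomial $y(\epsilon)$ with $y(0)\ne0$ and $y(\epsilon)'(A+\epsilon\bar G)_{S_0}=0$. Its first two coefficients show that $y(0)\in Y_{S_0S_0}$, so we may take $y(0)=y_0$. Apply $y(\mathcal I)'$ to the equation

$$(A+\mathcal I\bar G)z=b(0)+a-a(0).$$

The variables in $S_0$ drop out, leaving

$$|\psi(t)-f(t)|\le C\int_0^t|\psi|$$

with $f$ analytic.

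If $f\equiv0$, Gronwall's inequality gives $\psi\equiv0$. Then $z$ is supported in $S_0$, contrary to Proposition 4. Otherwise $f$ has some finite order $k$, and $\psi=f+O(t^{k+1})$ has a fixed nonzero sign. By (8), $\pi(t)$ is then constant. So the $\pi_S$ are equal in all cases.

**Step 7: Conclusion.** By induction, $p,r,w$ have asymptotic power series, which satisfy the dual equations formally. Let $B$ be the set of indices for which the series of $w_i$ is zero.

The dual counterpart of Proposition 4 shows that $B$ is independent. Outside $B$ we have $w_i>0$ near $0$, so $S(t)\subseteq B$. Since $S(t)$ is spanning, $S(t)=B$ and $B$ is a basis. □

### 4.2. Separating two coincident events

Let $\mathcal C$ be a compact set of points $\xi=(b,r,\alpha,\beta)$, and let $\psi$ be a linear function of $b$ alone or of $r$ alone. We call $\psi$ *smooth on $\mathcal C$* if there is a linear function $\psi^\bullet$ of $\xi$ such that, along any path of $W^{2,\infty}$ data,

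$$\xi(\tau)\in\mathcal C\quad\Longrightarrow\quad |\dot\psi(t)-\psi^\bullet(\xi(\tau))|\le C|t-\tau|. \tag{12}$$

The constant may depend on $\mathcal C$ and on bounds for $z,w,\dot\theta,\ddot\theta$.

**Proposition 5.** *Let Assumption 1 hold. Suppose the two linear functions*

$$\sigma_j=\psi_j+\kappa_j(\alpha,\beta),\qquad j=1,2,$$

*vanish on $\mathcal C$, with $\psi_1,\psi_2$ smooth on $\mathcal C$. Suppose also that either*

*(a) $\kappa_1,\kappa_2$ are linearly independent, or*

*(b) $\kappa_1=0$, $\kappa_2\ne0$, and $\psi_1^\bullet$ has no zero on $\mathcal C$.*

*Then the data whose paths all avoid $\mathcal C$ are $C^2$-dense in $\mathcal D\cap C^2$.*

*Proof.* Avoiding $\mathcal C$ is $C^1$-open. It therefore suffices to find a perturbation that is small in $W^{2,\infty}$, and then to smooth it.

**Step 1: The first function serves as a clock.** Arbitrarily near the given data we find a $W^{2,\infty}$ ball $\mathcal U$, a number $\mu>0$, and a division of $[0,T]$ into finitely many closed intervals $I$, such that all paths of data in $\mathcal U$ satisfy

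$$t,\tau\in I,\quad \xi(\tau)\in\mathcal C\quad\Longrightarrow\quad|\sigma_1(t)|\ge\mu|t-\tau|. \tag{13}$$

In case (b) this follows from (12) on short intervals.

In case (a), we may assume by Proposition 1(iii) that the given data $\theta_0$ have a unique path $\xi_0$. Fix a small $\eta>0$. Divide $[0,T]$ so finely that the continuous function $\kappa_1(\ddot\theta_0)+\psi_1^\bullet(\xi_0)$ varies by less than $\eta$ on each part.

Choose $e$ with $\kappa_1(e)=1$. On each part where the modulus of this function is somewhere at most $\eta$, add $3\eta e$ to $\ddot\theta_0$ on the first half and $-3\eta e$ on the second. The perturbation is $O(\eta)$ in $W^{2,\infty}$, and it tends to zero in $C^1$ with the mesh.

Take the mesh fine and $\mathcal U$ a small ball about the new data. By Proposition 1(ii), $\kappa_1(\ddot\theta)+\psi_1^\bullet(\xi)$ has a fixed sign and modulus at least $\eta/2$ on each half. By (12), this expression differs from $\dot\sigma_1(t)$ by $O(|t-\tau|)$. A further subdivision gives (13).

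It now suffices to show, for each $I$, that avoiding $\mathcal C$ during $I$ is dense in $\mathcal U$. Suppose instead that in some smaller ball all data have a path meeting $\mathcal C$ during $I$. We may assume that its center $\theta_1$ has a unique path. By (13), this path meets $\mathcal C$ at a single time $\tau_1\in I$.

**Step 2: A random perturbation stabilizes local averages.** Fix a small $\epsilon>0$, so that the perturbations below stay in the ball. Fix a large $M$, and then let $h=T/N\to0$. Constants in $O(\cdot)$ may depend on $\epsilon$ but not on $M$ or $h$. Put

$$\ell=Mh^2,\qquad s=\ell^3/h^2=M^3h^4 .$$

Let $\rho$ be a smooth probability density supported in $(0,1)$. On the window $[ih,(i+1)h]$ use the weight $\rho_i(t)=h^{-1}\rho(t/h-i)$, and put $g_{ij}=\int\rho_i\psi_j\,dt$.

If $\psi_j=f'b$, then

$$g_{ij}=\int\rho_if'a+\int\phi_{ij}'u,\qquad \phi_{ij}(t)=-G'f\int_t^T\rho_i ,$$

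and we regard $\phi_{ij}$ as a perturbation of $c$. If $\psi_j=f'r$, then

$$g_{ij}=\int\rho_if'c+\int\phi_{ij}'p,\qquad \phi_{ij}(t)=-Gf\int_0^t\rho_i ,$$

and we regard $\phi_{ij}$ as a perturbation of $a$. In both cases the first integral does not change under $\phi_{ij}$.

Define $g^\pm_{ij}(\theta)$ to be that first integral plus the difference quotient

$$\pm\,[V(\theta\pm s\phi_{ij})-V(\theta)]/s .$$

By Proposition 1(i), $g_{ij}$ lies between $g_{ij}^-$ and $g_{ij}^+$.

Now take $\theta=\theta_1+\sum\lambda_{ij}\phi_{ij}$, with independent $\lambda_{ij}$ uniform on $[-\epsilon h^2,\epsilon h^2]$. The derivatives of the $\phi_{ij}$ are confined to their windows. So the perturbation is $O(h)$ in $C^1$, and its $W^{2,\infty}$ norm is at most a fixed multiple of $\epsilon$.

By Proposition 1(ii), every hitting time $\tau\in I$ of these data is within $o(1)$ of $\tau_1$. Hence there is a fixed collection of $o(1/h)$ windows containing every window within $2h$ of any such $\tau$. Since $\sigma_j(\tau)=0$, a window within $2h$ of $\tau$ has

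$$g_{ij}=-\kappa_j(\dot\theta_1(ih))+O(h).$$

Thus $g_{ij}$ lies in a nonrandom interval $J_{ij}$ of length $O(h)$.

Call $(i,j)$ *unstable* if the segment between $g^-_{ij}$ and $g_{ij}^+$ meets $J_{ij}$ and is longer than $h^2$. Fix all coefficients except $\lambda=\lambda_{ij}$. Then $g^-_{ij}$ is monotone in $\lambda$, and $g^+_{ij}(\lambda)=g^-_{ij}(\lambda+s)$.

Truncate $g_{ij}^-$ to the $h^2$-neighborhood of $J_{ij}$. The absolute increments of the truncated function over steps of length $s$ have integral $O(sh)$. At each unstable $\lambda$ the increment is at least $h^2$. So the unstable values have measure $O(s/h)$, and probability $O(M^3h)$.

Summing over the $o(1/h)$ windows gives a probability tending to zero. We can therefore fix $\theta$, a path hitting $\mathcal C$ at $\tau\in I$, and two adjacent windows, one containing $\tau$, such that on both windows

$$|g_{ij}^+(\theta)-g^-_{ij}(\theta)|\le h^2,\qquad j=1,2. \tag{14}$$

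**Step 3: A short bump moves only the second function.** Choose $e$ with $\kappa_1(e)=0$ and $\kappa_2(e)=1$. Let $\chi$ be smooth and compactly supported, with derivative $1$ at $0$. Put

$$\tilde\theta=\theta+\epsilon\ell^2\chi\big((t-\tau)/\ell\big)\,e .$$

By hypothesis, some path of $\tilde\theta$ hits $\mathcal C$ at a time $\tilde\tau\in I$.

The bump has $L^1$ norm $O(\ell^3)$. By Proposition 1(i) it changes each $g_{ij}^\pm$ by $O(\ell^3/s)=O(h^2)$. With (14), this gives $\tilde g_{ij}-g_{ij}=O(h^2)$ on both windows.

The function $\tilde\sigma_1-\sigma_1=\tilde\psi_1-\psi_1$ is Lipschitz and has average $O(h^2)$ on these windows. So $\tilde\sigma_1(\tau)=O(h)$, and (13) gives $\tilde\tau-\tau=O(h)$.

By (12), each $\tilde\psi_j-\psi_j$ is then affine up to $O(h^2)$ on the two windows. Its two averages are $O(h^2)$, so it is $O(h^2)$ throughout them. Consequently

$$\tilde\sigma_1(\tau)=O(h^2),\qquad \tilde\sigma_2(\tau)=\epsilon Mh^2+O(h^2).$$

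The first relation and (13) give $\tilde\tau-\tau=O(h^2)$. Since $\tilde\sigma_2$ is Lipschitz and vanishes at $\tilde\tau$, we get $\tilde\sigma_2(\tau)=O(h^2)$. For large $M$ this contradicts the second relation. □

### 4.3. Classification of irregular points

**Proposition 6.** *Under Assumption 2, the irregular points on paths of data in $\mathcal D$ are covered by countably many compact sets, each satisfying the hypotheses of Proposition 5.*

*Proof.* By the Goldman–Tucker theorem [6], a solvable LP has a strictly complementary optimal pair $z^*,w^*$. Take such a pair at the given irregular point, and let $P=\operatorname{supp}z^*$. Every static dual optimal solution vanishes on $P$. By symmetry we may assume $|P|\le m$.

Let $\Sigma_{P,k}$ be the compact set of points with $|\alpha|,|\beta|\le k$ that have a strictly complementary pair with this $P$ and with all positive components in $[1/k,k]$. The given point lies in some $\Sigma_{P,k}$.

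*Smooth functions.* If a path is in $\Sigma_{P,k}$ at time $\tau$, then

$$z'w^*+z^{*\prime}w=(r-r(\tau))'(u-u^*)-(b-b(\tau))'(p-p^*)=O(|t-\tau|).$$

So $z_i(t)=O(|t-\tau|)$ for $i\notin P$.

Suppose $f'Gd=0$ for all $d\in D_P$. Then $f'\bar G_P=f_1'A_P$ for some $f_1$, and

$$f'\dot b=f'\dot a-f_1'b+O(|t-\tau|).$$

Hence $\psi=f'b$ is smooth on $\Sigma_{P,k}$, with $\psi^\bullet=f'\alpha-f_1'b$.

By Assumption 2, the form on $Y_P\times D_P$ has rank $\dim D_P$. Thus every vector $f$ can be brought to the above type by adding an element of $Y_P$. This does not change $f'b$ on $\Sigma_{P,k}$. So every linear function of $b$ agrees on $\Sigma_{P,k}$ with a smooth one. If $|P|=m$, the same is true of every linear function of $r$.

Fix a basis of each space $Y_{SU}$. For a basis vector $y$, condition (4) has the form

$$y'\alpha-f'b=0, \tag{15}$$

and we may take $f'b$ to be smooth. There are three cases.

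*Case i: $|P|=m$.* The point has both a primal degenerate pair and a dual degenerate pair. Equation (15) and its dual counterpart give alternative (a) of Proposition 5.

*Case ii: $|P|<m$, and $(P,P)$ is not primal degenerate.* Here $\dim Y_{PP}=m-|P|>0$. So some basis vector $y$ of $Y_{PP}$ has $y'(\alpha-\bar Gz^*)\ne0$. Take $\sigma_1=y'b$. It vanishes on $\Sigma_{P,k}$ and is smooth there, with $\psi_1^\bullet=y'(\alpha-\bar Gz^*)$. Some pair is primal degenerate, and (15) for that pair supplies $\sigma_2$. Restricting to $|\psi_1^\bullet|\ge1/k$, with $k$ large enough, gives alternative (b).

*Case iii: $|P|<m$, and $(P,P)$ is primal degenerate.* If the spaces $Y_{SU}$ of the primal degenerate pairs together span at least two dimensions, two equations (15) give alternative (a).

Otherwise all these spaces equal one line, spanned by $y_0$, and $|P|=m-1$. We show that the point would then be primal regular. Let $(S,U)$ be any primal degenerate pair.

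Suppose $i\in U\setminus P$. Then $P\cup\{i\}$ is active. The column $A_i$ is not in the range of $A_P$. Otherwise $w_i$ would have the same value in all static dual optimal solutions, whereas it is positive in $w^*$ and zero in another. Hence $D_{P\cup\{i\}}=D_P$.

The vector $y_0$ lies in $Y_{P\cup\{i\}}$ and annihilates $GD_P$. Since $|P\cup\{i\}|=m$, this contradicts Assumption 2. Therefore $S\subseteq U\subseteq P$, and

$$1=\dim Y_{SU}\ge\dim Y_U-\dim D_S\ge\dim Y_P-\dim D_P=1 .$$

It follows that $D_S=D_P$. An optimal solution supported in $S$ differs from $z^*$ by an element of $\ker A_P$, and such an element is now supported in $S$. So $S=U=P$, and the point is primal regular, a contradiction.

There are finitely many choices of $P$ and of the functions $\sigma_1,\sigma_2$, and countably many choices of $k$. □

### 4.4. Completing the proofs

*Proof of Theorem 3.* The irregular points form a closed set, so Proposition 1(ii) gives openness. For each compact set in Proposition 6, the data avoiding it are open and dense in $\mathcal D\cap C^2$, by Propositions 1(ii) and 5. Baire's theorem gives density. □

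*Proof of Theorem 1.* Let $\mathcal G$ consist of the non-resonant data in the set of Theorem 3. It is $C^1$-open, and its $C^2$ members are $C^2$-dense in $\mathcal D\cap C^2$. Polynomials are dense in $C^2$, which proves (ii).

For analytic data in $\mathcal G$, Theorem 2 applies at every time. Compactness of $[0,T]$ gives a finite base-sequence, and Proposition 3 completes (i). □

## 5. Examples

### 5.1. The rank condition cannot be dropped

We embed the phenomenon of Fuller and Marchal [5,13] in a bottleneck problem. Let $T=1$, with constraints

$$u_1\le a_1,\qquad u_2-\int_0^tu_1\le a_2,\qquad u_3-\int_0^tu_2\le a_3,\qquad u_3\le a_4 .$$

Start from the data

$$a=(2,\,1,\,1,\,1+t+t^2/2),\qquad c=\big(-(1-t)-(1-t)^2/2,\ 1,\ 2\big).$$

Assumption 1 holds by Proposition 2. The pair $u=(1,\,1+t,\,a_4)$, $p=(0,\,2-t,\,1,\,1)$ is optimal, and complementary slackness shows that it is unique.

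**Proposition 7.** *In some $C^2$ neighborhood of these data, no analytic data with $a_3(0)\ne a_4(0)$ have a finite base-sequence.*

*Proof.* Put $X=b_3-b_4$ and $Q=r_1$. For nearby data, $X,\dot X,Q,\dot Q$ are uniformly small, by Proposition 1(ii). Also $u_2=b_2$ and $p_2=r_2$, so up to small errors

$$\ddot X=u_1-1,\qquad \ddot Q=p_3-1 .$$

Complementary slackness gives

$$Q\ddot X\ge|Q|/2,\qquad X\ddot Q\le-|X|/2,\qquad |\ddot X|,|\ddot Q|\le2 . \tag{16}$$

Hence $E=Q\dot X-X\dot Q$ satisfies $\dot E\ge(|X|+|Q|)/2$.

If $|E(t)|=\eta^3$, then $\max(|X|,|Q|)\ge\eta^2/2$ or $\max(|\dot X|,|\dot Q|)\ge\eta$ at that time. By Taylor's formula, $E$ increases by at least $k_1\eta^3$ over each adjacent interval of length $k_2\eta$, for absolute constants $k_1,k_2>0$.

A positive $E$ therefore grows geometrically over intervals of total length $O(\max|E|^{1/3})$. The same holds backwards in time for a negative $E$. Since $E$ is small, it vanishes on a middle interval, and $X=Q=0$ there.

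As $X(0)\neq0$, the maximal such interval begins at some $\tau>0$, where $\dot X=\dot Q=0$ too. With a finite base-sequence, $X$ and $Q$ would have constant signs just before $\tau$, not both zero. By (16), a nonzero $Q$ forces $X$ to have the same sign, while a nonzero $X$ forces $Q$ to have the opposite sign. This is impossible. □

The rank condition fails at $S=\{u_1,u_2,u_3,x_1\}$, where the form is $G_{31}-G_{41}=0$. When $c_2,c_3>0$, this is the only active set with both $D_S$ and $Y_S$ nonzero. Making $G_{31}$ slightly negative restores Assumption 2.

### 5.2. Exceptional data occur under the rank condition

Identify $\mathbb R^2$ with $\mathbb C$. For $\zeta_0\neq0$ and $T>2|\zeta_0|$, consider

$$\min\int_0^T|\zeta|_1\,dt\qquad\text{s.t.}\quad\dot\zeta=v-i\zeta,\quad|v|_1\le1,\quad\zeta(0)=\zeta_0. \tag{17}$$

Without the term $-i\zeta$ this would be a separated problem.

To put it in the form (1), write $\zeta=\zeta^+-\zeta^-$ and $v=\Gamma(u-\mathbf 1)$, where

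$$0\le u_j\le2,\qquad \Gamma=\tfrac12\begin{pmatrix}1&-1\\1&1\end{pmatrix}.$$

Replace the integrated state equation by an inequality, and charge its slack a large price $M$. Eliminating the slack from the objective gives (1) with linear data.

For all nearby data, the equality version is a bilinear saddle problem over controls in two boxes. It has bounded optimal pairs, with multipliers bounded independently of $M$. For large $M$ the dual variable of the inequality is therefore positive, its slack is zero, and Assumption 1 holds.

An active set omits this slack. It contains at most one of $\zeta^\pm_k$ for each $k$, and at least one of $u_j$ and its slack for each $j$. The form on $Y_S\times D_S$ is then a submatrix of $-\Gamma$, so Assumption 2 holds.

**Proposition 8.** *Problem (17) has no finite base-sequence.*

*Proof.* Steering radially shows that the remaining optimal cost $W$ is at most $|\zeta|^2$. So $\dot W\le-\sqrt W$. Hence $\zeta$ first reaches $0$ at a time $\tau\le2|\zeta_0|$, and it stays there.

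The optimality conditions give a multiplier $\lambda$ with

$$\dot\lambda=\sigma-i\lambda,\qquad \sigma\in\partial|\zeta|_1,\qquad v\in\partial|\lambda|_\infty,\qquad\lambda(T)=0,$$

where $\partial$ now denotes the subdifferential. Since $\frac d{dt}\langle\lambda,\zeta\rangle=|\zeta|_1+|\lambda|_\infty$, we have $\lambda=0$ on $[\tau,T]$ and $\lambda\ne0$ before $\tau$.

Put $X(s)=\zeta(\tau-s)$ and $\Lambda(s)=-\lambda(\tau-s)$. Both start at $0$, and

$$\dot X-iX\in\partial|\Lambda|_\infty,\qquad\dot\Lambda-i\Lambda\in\partial|X|_1 .$$

With a finite base-sequence, the coordinates of $X$ would have constant signs for small $s>0$. After rotating by a power of $i$, we may assume $\operatorname{Re}X>0$, with either $\operatorname{Im}X>0$ or $\operatorname{Im}X\equiv0$.

In the first case $\dot\Lambda-i\Lambda=1+i$, so $\arg\Lambda=\pi/4+s/2$. Then $\dot X-iX=i$, so $\arg X=\pi/2+s/2$. This contradicts $\operatorname{Re}X>0$.

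In the second case $\dot X-iX$ lies inside a lower edge of the unit $\ell^1$ ball, and $\Lambda$ is normal to that edge. Continuity of $\Lambda$ and $X>0$ force $\Lambda=\mu(1-i)$ with $\mu>0$. Then

$$\dot\Lambda-i\Lambda=(\dot\mu-\mu)-i(\dot\mu+\mu).$$

The real part must be $1$, so the imaginary part has modulus $1+2\mu>1$. This is again a contradiction. □

## 6. Discussion and Extensions

### 6.1. Some insights

Inequality (11) is the counterpart of the monotonicity of the rates-LP objective in [22, Corollary 3 of the 2002 manuscript]. It is also the improvement principle for fictitious play of Monderer and Sela [14], since (8)–(10) describe two players responding to each other's past averages with common payoff $\Phi$. In a separated problem with linear data one such function orders all the bases. Here it is rebuilt at each time and at each order of the Taylor expansion. Non-degeneracy is needed on one side only.

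The perturbation argument rests on a difference of exponents. A bump of width $\ell$ changes a rate by order $\ell$, but changes the optimal value by only $O(\ell^3)$. Convexity lets us choose nearby data at which the smooth functions of the state respond by an arbitrarily small multiple of $\ell$. The optimal solution then cannot cancel the bump. Assumption 2 guarantees that, on at least one side, every linear function of the state is smooth in this sense. In Section 5.1 the velocity $\dot X$ is not, and the solution does cancel the perturbation.

### 6.2. Some extensions

Three questions remain open.

**Impulses.** Hard state constraints may require dual impulses when the rates vary. The value need not then be Lipschitz for the $L^1$ norm of $a$, which Proposition 5 uses. Our results cover such constraints when the dual solutions stay bounded, and with any finite backlog penalty as in (2).

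**Linear data.** The polynomial data in Theorem 1 have no prescribed degree. We do not know whether finiteness is generic within the linear data of [22], under the same two assumptions.

**Pivoting.** Theorem 1 supplies the finite objects on which a simplex method would operate. It gives neither a bound on their length nor a pivot rule between them.
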